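# Under LWE, (p−1)/p Is the Exact Threshold for Efficient Recovery of Equally Spaced Alphabets from Nearly Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $f$ with $N$ independent uniform entries from $p$ equally spaced letters is to be recovered from $n$ noiseless measurements $y=Af$. For generic random matrices, linear programming succeeds when $n/N>(p-1)/p$, whatever the law of $A$. We ask whether any efficient decoder has a better distribution-free guarantee. Call $A$ nearly generic if its columns are symmetric and each given set of $n$ columns is independent with probability tending to one. Assuming that learning with errors (LWE) is hard for polynomial-size circuits, we prove that $(p-1)/p$ is the exact computational threshold of this class, for every $p\ge2$. Above it, linear programming succeeds on the whole class. At every ratio below it, we construct nearly generic matrices with i.i.d. columns for which $f$ is the unique solution, yet every efficient decoder gets a constant fraction of the symbols wrong. For generic matrices in the strict sense, the same assumption places the threshold between $1-O(\sqrt{\log p}/p)$ and $1-1/p$. The hard matrices are specially designed, and no claim is made about Gaussian ones.

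## I. INTRODUCTION

Underdetermined linear systems with finite alphabet unknowns arise in source separation, multiuser detection and cryptanalysis. For two letters, Mangasarian and Recht [2] and Donoho and Tanner [3] showed that linear programming recovers the unknown vector once the ratio of equations to unknowns exceeds $1/2$. Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah [1] proposed an $\ell_1$ method for $p$ letters. They conjectured its threshold $(p-1)/p$ in their preprint and established it in the journal version. Related results appear in [5] and [6]. Like Wendel's theorem [4], the guarantees of [1]–[3] use general position and symmetry only. They need no incoherence, isotropy or restricted isometry.

The preprint of [1] ends by asking whether the condition $n/N>(p-1)/p$ expresses an uncertainty principle. The question is thus whether this ratio belongs to the problem or merely to one convex relaxation. Particular ensembles do allow more. For Gaussian matrices and two letters, message passing reaches $n/N\approx0.48$ [7], and lattice reduction needs a single measurement of very high precision [8]. These guarantees depend on the law of the matrix.

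Little is known in the opposite direction. Arguments based on lossy functions [10]–[12] derive the hardness of modular linear systems from the learning with errors (LWE) problem [9], but for a fixed alphabet they cover $O(N/\log N)$ equations. The lattice reductions of [13] concern noisy sparse regression. A reduction was proposed in [14] for noisy multi-antenna detection with very large alphabets, but its proof has gaps [15]. We know of no earlier lower bound against all efficient decoders for a random signal over a fixed alphabet, noiseless real measurements and proportional dimensions.

This paper gives such a bound for equally spaced alphabets and uniform signals. Under LWE, $(p-1)/p$ is the exact threshold for efficient recovery over the class of nearly generic matrices (Theorem IV.1). This remains true if the columns are required to be i.i.d. and the solution is promised to be unique. Thus no efficient method, whether based on semidefinite programming, message passing or lattice reduction, improves the threshold of [1] on this class. Without the promise of uniqueness, the same threshold is sharp unconditionally. For strictly generic matrices, we show under LWE that the number $N-n$ of measurements saved by linear programming is optimal within a factor $O(\sqrt{\log p})$ (Theorem IV.2).

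Both proofs have two steps. We first build a system that almost meets the rank condition but has exponentially many solutions. We then append $O(N/\log N)$ equations that repair the rank and single out one solution, without helping any efficient decoder to find it. The second step adapts the technique of [10]–[12]. The first step determines the threshold, and $(p-1)/p$ arises there from the birth of the giant component in a random graph.

## II. PROBLEM STATEMENT

For a matrix $A$ and a set $S$ of column indices, $A_S$ is the submatrix formed by these columns. A quantity is *negligible* if it is $O(N^{-\kappa})$ for every $\kappa$. All estimates are meant for $N$ large enough.

We fix $p\ge2$ and put $\mathcal F=\{0,1,\dots,p-1\}$ and $\theta=(p-1)/p$. An affine change of variables reduces every equally spaced alphabet to $\mathcal F$. This covers all binary alphabets and all those used in the experiments of [1]. The model is

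$$y=Af,\qquad f\ \text{uniform on }\mathcal F^N, \tag{1}$$

where the $n\times N$ random matrix $A$ is known and independent of $f$. The pair $(n,N)$ *grows proportionally with ratio* $\delta\in(0,1)$ if $n/N\to\delta$.

**Definition II.1: Generic and nearly generic matrices.** Suppose that each column of $A$ is symmetrically distributed about the origin, and put

$$\varepsilon_N=\max_{|S|=n}\mathbb P(A_S\text{ is singular}).$$

The matrix $A$ is *generic* if $\varepsilon_N=0$, and *nearly generic* if $\varepsilon_N\to0$.

The first notion is that of [1], [2]. The second is needed to accommodate i.i.d. columns of finite precision, since two such columns coincide with positive probability. For example, matrices of independent uniform signs are nearly generic [23] but not generic.

The transform-based method of [1] writes each unknown as $x_i=\sum_{j\in\mathcal F}j\,u_{ij}$ with $\sum_j u_{ij}=1$, and minimizes $\|u\|_1$ subject to $Ax=y$. Its minimizers are the nonnegative feasible $u$ [1, Theorem IV.2]. The corresponding vectors $x$ are therefore the solutions of

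$$(P):\qquad Ax=y,\quad x\in[0,p-1]^N .$$

For rational data, $(P)$ is solvable in polynomial time.

An *efficient decoder* is a family of circuits of size $N^{O(1)}$ that maps $(A,y)$ to an element of $\mathcal F^N$. It may depend on the law of $A$. Lower bounds for such circuits also apply to randomized polynomial-time algorithms.

**Definition II.2: Hard matrices.** A random integer matrix $A$, with $N$ columns and description length $N^{O(1)}$, is *hard* if there is $c>0$ with the following property. For every efficient decoder, the probability that its output on $(A,Af)$ differs from $f$ in at most $cN$ coordinates is negligible.

## III. HARDNESS ASSUMPTION

Our only unproved hypothesis is decisional LWE with polynomial modulus.

**Assumption III.1 [LWE].** Let $d=\lfloor\sqrt N\rfloor$ and let $q=q(N)$ be any prime with $N\le q\le N^{O(1)}$. Let $C\in\mathbb Z_q^{d\times N}$, $s\in\mathbb Z_q^d$ and $w\in\mathbb Z_q^N$ be uniform. Let each entry of $e\in\mathbb Z^N$ be the nearest integer to a centered Gaussian variable of variance $d$. All these variables are independent. Then every circuit family of size $N^{O(1)}$ has negligible advantage in distinguishing

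$$(C,\ C^Ts+e \bmod q)\quad\text{from}\quad(C,\ w).$$

By Regev's theorem [9], this assumption holds unless polynomial-size quantum circuits approximate the shortest independent vectors problem within a polynomial factor, on every lattice, in infinitely many dimensions.

## IV. LIMITS OF EFFICIENT RECOVERY

### A. Recovery above $(p-1)/p$

We first check that the guarantee of linear programming extends to nearly generic matrices. The argument is a form of the classical deletion–contraction recursion for hyperplane arrangements [16].

**Proposition IV.1** *Let $A$ be any fixed real matrix with $N$ columns. Let $S$ contain each index independently with probability $\theta$. Then*

$$\mathbb P\big(f\text{ is not the unique solution of }(P)\big)\le 2\,\mathbb P\big(\ker A_S\ne\{0\}\big).$$

**Proof:** Put $D_i=[0,\infty)$ if $f_i=0$, $D_i=(-\infty,0]$ if $f_i=p-1$, and $D_i=\mathbb R$ otherwise. Uniqueness fails exactly when the cone $\ker A\cap\prod_iD_i$ is nonzero. Only finitely many such cones can occur. Pick a nonzero vector in each nonzero one, and a vector $g$ orthogonal to none of the vectors picked. Failure then implies that $\prod_iD_i$ meets one of the two convex sets $\{h\in\ker A: g^Th=\pm1\}$.

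Let $\mathcal Q$ be one of these sets. Fix $i$ and condition on the $D_j$ with $j\neq i$. The $i$th coordinates of the points of $\{h\in\mathcal Q: h_j\in D_j\text{ for }j\ne i\}$ form an interval $I$, possibly empty. Every interval satisfies

$$\mathbf 1[I\cap[0,\infty)\ne\emptyset]+\mathbf 1[I\cap(-\infty,0]\ne\emptyset]=\mathbf 1[0\in I]+\mathbf 1[I\ne\emptyset].$$

Hence the conditional probability that $D_i$ meets $I$ is $p^{-1}\mathbf 1[0\in I]+\theta\,\mathbf 1[I\ne\emptyset]$. It is unchanged if $D_i$ is replaced by an independent set equal to $\mathbb R$ with probability $\theta$ and to $\{0\}$ otherwise.

Make this replacement for $i=1,\dots,N$ in turn. The product becomes the space of vectors supported on $S$. Since $0\notin\mathcal Q$, this space meets $\mathcal Q$ only if $\ker A_S\ne\{0\}$. ∎

### B. From ambiguous systems to hard ones

**Definition IV.1: Lossy matrices.** Let $0<a\le1$. A random integer matrix $M$, with $N$ columns and description length $N^{O(1)}$, is *$a$-lossy* if one can attach to each value of $M$ a finite set $T_M$ such that

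$$\mathbb E|T_M|\le p^Ne^{-aN}\qquad\text{and}\qquad\mathbb P(Mf\notin T_M)\le e^{-aN}.$$

Given $a$, set

$$r=\Big\lfloor\frac{aN}{16\ln N}\Big\rfloor,\qquad b=\Big\lceil\frac{40\ln(4p)}a\Big\rceil,$$

and choose a prime $q\in[N^b,2N^b]$. Then

$$N^{4r}\le e^{aN/4}\qquad\text{and}\qquad q^{r/2}\ge(4p)^N. \tag{2}$$

Let $H$ be an $r\times N$ matrix, independent of $M$, with i.i.d. entries uniform on the integers of $(-q/2,q/2)$. Define

$$L=\begin{pmatrix}M\\ H\end{pmatrix}. \tag{3}$$

The product $Lf$ is computed over the integers, with no modular reduction.

**Proposition IV.2** *Let $M$ be $a$-lossy.*

*a) $H$ is injective on $\mathcal F^N$ with probability at least $1-4^{-N}$.*

*b) On any fixed subspace of $\mathbb R^N$ of dimension at most $r/2$, $H$ is injective with probability at least $1-4^{-N}$.*

*c) Under Assumption III.1, $L$ is hard. So is $RL$, for every fixed integer matrix $R$ of description length $N^{O(1)}$.*

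**Proof:** Elements of $\mathcal F^N$ have fewer than $(2p)^N$ nonzero differences. By Lemma B.1, each lies in $\ker H$ with probability at most $q^{-r}$. With (2), this gives a). The same lemma bounds the failure probability in b) by $2^rq^{-r/2}\le4^{-N}$.

For c), let $B\in\mathbb Z_q^{r\times d}$ and $C\in\mathbb Z_q^{d\times N}$ be uniform. Let $E\in\mathbb Z^{r\times N}$ have independent entries with the error law of Assumption III.1. Define $H'$ by

$$H'\equiv BC+E\pmod q,$$

with entries in $(-q/2,q/2)$.

Each row of $H'$ is an LWE vector with public matrix $C$ and its own secret. Replacing these rows by uniform ones, one at a time, shows that polynomial-size circuits distinguish $H'$ from $H$ with negligible advantage only. The success of a given efficient decoder is a polynomial-size test on $(M,f,H)$. Since $(M,f)$ is independent of $H$ and $H'$, it can be fixed at the value that maximizes the advantage of this test. Replacing $H$ by $H'$ therefore changes the probability of success negligibly.

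We now bound this probability for $H'$ by counting. Outside an event of negligible probability, all entries of $E$ have modulus at most $N$. Fix such an $E$, together with $B$, $C$ and $M$. As $x$ ranges over $\mathcal F^N$, the vector $Cx \bmod q$ takes at most $q^d$ values, and each entry of $Ex$ takes at most $3pN^2$ values. These data determine $H'x \bmod q$.

Each entry of $H'x$ has modulus at most $N(p-1)q/2$, so its residue leaves at most $pN$ possibilities for it. By (2),

$$|H'\mathcal F^N|\le q^d(3p^2N^3)^r\le e^{aN/4+o(N)}.$$

Consequently, the signals $x$ with $Mx\in T_M$ present at most $|T_M|e^{aN/4+o(N)}$ distinct inputs to the decoder. Choose $c\in(0,1)$ with $c\ln(ep/c)\le a/4$. Each output is then within Hamming distance $cN$ of at most $(ep/c)^{cN}\le e^{aN/4}$ signals. Averaging over $M$ bounds the probability of success, up to a negligible term, by

$$e^{-aN}+p^{-N}\,\mathbb E|T_M|\,e^{aN/2+o(N)}\le e^{-aN/2+o(N)}.$$

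Thus $L$ is hard. Since $(RL,RLf)$ is efficiently computable from $(L,Lf)$, so is $RL$. ∎

It remains to find lossy matrices in which $n$ columns have a kernel of dimension at most $r/2$. The larger $n$ can be, the stronger the resulting lower bound.

### C. Nearly generic matrices

Let $\delta<\theta$ and put $\nu=\lfloor(\delta+\theta)N\rfloor$. Draw $u_1,v_1,\dots,u_N,v_N$ independently and uniformly from $\{1,\dots,\nu\}$. With $\mathbf e_1,\dots,\mathbf e_\nu$ the canonical basis of $\mathbb R^\nu$, set

$$M=\big(\mathbf e_{u_1}-\mathbf e_{v_1},\ \dots,\ \mathbf e_{u_N}-\mathbf e_{v_N}\big). \tag{4}$$

This is the incidence matrix of a random directed multigraph. Incidence matrices have been studied for sparse recovery in [19]. Here $\nu$ is chosen so that $n$ random edges form a subcritical graph in the sense of Erdős and Rényi [18], whereas $\theta N$ random edges form a supercritical one. The first graph governs the rank of $n$ columns. The second governs the number of possible observations.

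**Proposition IV.3** *Let $(n,N)$ grow proportionally with ratio $\delta<\theta$, and let $M$ be given by (4).*

*a) There is $a\in(0,1]$ such that $\mathbb E|M\mathcal F^N|\le p^Ne^{-aN}$. In particular, $M$ is $a$-lossy.*

*b) With $r$ as in Section IV-B, every fixed set $S$ of size $n$ satisfies*

$$\mathbb P(\dim\ker M_S>r/2)\le\exp\big(-r^2/(8n)\big),$$

*which is negligible.*

**Proof:** We use Stanley's formula for zonotopes [17]. For an integer matrix $M$ and an integer $t\ge1$, the number of integer points of $M[0,t]^N$ is $\sum_S g(S)\,t^{|S|}$. The sum runs over the sets $S$ of linearly independent columns, and $g(S)$ is the greatest common divisor of the $|S|\times|S|$ minors of $M_S$.

An incidence matrix is totally unimodular, so $g(S)=1$, and its independent sets are the forests. Therefore

$$\frac{|M\mathcal F^N|}{p^N}\le\sum_{S\text{ forest}}\frac{(p-1)^{|S|}}{p^N}=\sum_{S\text{ forest}}\theta^{|S|}(1-\theta)^{N-|S|}. \tag{5}$$

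The right-hand side is the probability of obtaining a forest when each edge is kept independently with probability $\theta$.

Let $\varphi(m)$ be the probability that the first $m$ edges form a forest. It is nonincreasing in $m$. Choose $\lambda$ with $1/2<\lambda<\theta/(\delta+\theta)$, and put $m=\lceil\lambda\nu\rceil$. Taking expectations in (5) gives

$$p^{-N}\,\mathbb E|M\mathcal F^N|\le\mathbb P\big(\mathrm{Bin}(N,\theta)<m\big)+\varphi(m).$$

Since $m/N\to\lambda(\delta+\theta)<\theta$, the first term is exponentially small by Hoeffding's inequality. Appendix A shows that

$$\varphi(\lceil\lambda\nu\rceil)\le e^{\nu\psi(\lambda)+o(\nu)},\qquad\text{with }\psi(\lambda)<0\text{ for }\tfrac12<\lambda<1. \tag{6}$$

This proves a), with $T_M=M\mathcal F^N$.

For b), $\dim\ker M_S$ is at most the number of cycles formed by the edges of $S$, counting loops and pairs of parallel edges. A cycle of length $j$ is described by a sequence of $j$ distinct edges and a sequence of $j$ vertices. An edge has prescribed endpoints with probability at most $2/\nu^2$. Hence

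$$\mathbb E\dim\ker M_S\le\sum_{j\ge1}(2n/\nu)^j=O(1),$$

because $2n/\nu\to2\delta/(\delta+\theta)<1$. In particular, this mean is at most $r/4$. Changing one of the $n$ independently drawn columns changes the rank by at most one. The bounded differences inequality [22], with deviation $r/4$, gives b). ∎

We can now state the main result.

**Theorem IV.1** *Consider model (1) with any fixed $p\ge2$. Let $(n,N)$ grow proportionally with ratio $\delta$, and fix an integer $\kappa\ge1$.*

*(i) If $\delta>\frac{p-1}p$, then for every nearly generic $A$, the vector $f$ is the unique solution of $(P)$ with probability tending to one.*

*(ii) If $\delta<\frac{p-1}p$, there is a nearly generic $A$ for which every decoder, efficient or not, returns $f$ with exponentially small probability.*

*(iii) If $\delta<\frac{p-1}p$, there is a nearly generic $A$ that is injective on $\mathcal F^N$ with probability at least $1-2^{-N}$ and that, under Assumption III.1, is hard.*

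*The matrices in (ii) and (iii) have i.i.d. symmetric columns, integer entries of modulus $N^{O(1)}$, and $\varepsilon_N\le N^{-\kappa}$.*

**Proof:** (i) Every set of at most $n$ columns is contained in a set of $n$ columns. By Proposition IV.1, the probability of failure is thus at most

$$2\varepsilon_N+2\,\mathbb P\big(\mathrm{Bin}(N,\theta)>n\big),$$

which tends to zero.

(iii) Take $M$ from (4), $a$ from Proposition IV.3 and $L$ from (3). Let $R$ be an independent $n\times(\nu+r)$ matrix with i.i.d. entries uniform on $\{1,\dots,Q\}$, where $Q=N^{\kappa+2}$.

Put $S=\{1,\dots,n\}$. By Proposition IV.3 b), $\ker M_S$ has dimension at most $r/2$, except with negligible probability. By Proposition IV.2 b), $H_S$ is then injective on this kernel, except with negligible probability. In that case $L_S$ has rank $n$. By Lemma B.1, $R$ fails to be injective on its column space with probability at most $n/Q$. Hence

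$$\mathbb P(RL_S\text{ is singular})\le2N^{-\kappa-1}. \tag{7}$$

Proposition IV.2 a), and Lemma B.1 applied to each nonzero vector $L(x-x')$ with $x,x'\in\mathcal F^N$, give

$$\mathbb P(RL\text{ is not injective on }\mathcal F^N)\le4^{-N}+(2p)^NQ^{-n}\le2\cdot4^{-N}. \tag{8}$$

By Markov's inequality, some value of $R$ makes both conditional probabilities at most three times the bounds (7) and (8). Fix this value and set $A=RL$.

The columns of $L$ are i.i.d. and symmetric, and so are those of $A$. All sets of $n$ columns therefore have the same probability of being dependent, and $\varepsilon_N\le6N^{-\kappa-1}\le N^{-\kappa}$. Injectivity fails with probability at most $6\cdot4^{-N}\le2^{-N}$. The entries of $A$ are bounded by $Q(2+rq)=N^{O(1)}$. Finally, $A$ is hard by Proposition IV.2 c).

(ii) Repeat the construction with $H$ replaced by an $r\times N$ matrix $H_0$ with i.i.d. entries uniform on $\{-N,\dots,N\}$. By Lemma B.1, $H_0$ fails to be injective on a given subspace of dimension at most $r/2$ with probability at most $2^r(2N)^{-r/2}$, which is negligible. So (7) still holds, and we fix $R$ accordingly.

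By (2), $|H_0\mathcal F^N|\le(3pN^2)^r\le e^{aN/4}$. Proposition IV.3 a) then yields $\mathbb E|A\mathcal F^N|\le p^Ne^{-3aN/4}$. For a given $A$, a decoder is correct on at most $|A\mathcal F^N|$ signals, so it succeeds with probability at most $e^{-3aN/4}$. ∎

### D. Generic matrices

The matrix (4) does not suffice for strictly generic matrices, because specially chosen sets of $n$ edges may contain many cycles. We need a lossy matrix in which *every* set of $n$ columns has a small kernel. We obtain it by prescribing its kernel: the image, under a sparse random map, of the real kernel of a low-density parity-check matrix [20]. The union bound over subcodes used below is standard in list decoding from erasures [21].

Set $\beta=10^{-5}$ and $C_0=4\cdot10^4$. These constants have not been optimized.

**Proposition IV.4** *Let $(n,N)$ grow proportionally with ratio*

$$\delta<\max\Big\{\beta,\ 1-\frac{C_0\sqrt{\ln p}}p\Big\}. \tag{9}$$

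*Put $\ell=\lceil2\log_2(4ep)\rceil$. There are $a>0$ and a deterministic $a$-lossy matrix $M$ such that $\dim\ker M_S<\ell$ for every set $S$ of size $n$.*

**Proof:** If $\delta<\beta$, take for $M$ the matrix $G$ of Lemma B.2 with $k=N$. Any $n$ of its columns are independent modulo 2, hence over $\mathbb R$. It is lossy because $|M\mathcal F^N|\le p^{N/10}$.

Suppose now that $\eta=1-\delta$ exceeds $C_0\sqrt{\ln p}/p$. Put

$$z=N-n,\qquad k=\lfloor z/2\rfloor,\qquad t=\ell/\beta,$$

and note that $N/z\le p$. Let $G$ be the matrix of Lemma B.2 with $k$ columns, and let $\mathcal C$ be its kernel over $\mathbb Z_2$. Let $K$ be an $N\times k$ matrix with i.i.d. entries, equal to $1$ and to $-1$ with probability $t/(2k)$ each, and to $0$ otherwise. Write $K^Z$ for the submatrix formed by the rows in a set $Z$.

*Rank.* Let $w$ be a row of $K$ and let $s\in\mathcal C$ be nonzero. The weight $|s|$ exceeds $\beta k$, so

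$$0\le\mathbb E(-1)^{w\cdot s}=(1-2t/k)^{|s|}\le e^{-2\ell}\le2^{-\ell}.$$

For a subspace $\mathcal C'\subset\mathcal C$ of dimension $\ell$, it follows that

$$\mathbb P(w\perp\mathcal C' \bmod 2)=2^{-\ell}\sum_{s\in\mathcal C'}\mathbb E(-1)^{w\cdot s}\le2^{1-\ell}.$$

There are at most $2^{\ell k}$ such subspaces. The probability that one of them is orthogonal to $z$ rows of $K$ is therefore at most

$$2^{\ell k}\binom Nz2^{(1-\ell)z}\le\big(2ep\,2^{-\ell/2}\big)^z\le2^{-z}.$$

The real rank of an integer matrix is at least its rank modulo 2. Thus, with probability at least $1-2^{-z}$,

$$\dim\{s\in\mathbb R^k: Gs=0,\ K^Zs=0\}<\ell\qquad\text{whenever }|Z|=z. \tag{10}$$

*Short vectors.* By Lemma B.2 b) with two letters, $G$ is constant on some set $U_0\subset\{0,1\}^k$ of size at least $2^{0.9k}$. Each $s\in U_0$ satisfies $\mathbb E\|Ks\|_2^2\le tN$. With probability at least $1/2$, the average of $\|Ks\|_2^2$ over $U_0$ is then at most $2tN$. Fix a matrix $K$ with this property that also satisfies (10). Define

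$$U=\{Ks: s\in U_0,\ \|Ks\|_2^2\le4tN\}.$$

At least half of the elements of $U_0$ contribute to $U$. By (10), those with a given image lie in an affine space of dimension less than $\ell$, which contains at most $2^\ell$ binary points. Hence

$$|U|\ge2^{0.9k-\ell-1}\ge e^{0.3\eta N}.$$

*The matrix $M$.* The space $W=\{Ks: s\in\mathbb R^k,\ Gs=0\}$ is rational. By Cramer's rule, it is the kernel of an integer matrix $M$ of description length $N^{O(1)}$. Let $|S|=n$ and let $Z$ be the complement of $S$. The vectors of $W$ supported on $S$ are the images under $K$ of the space in (10). So $\dim\ker M_S<\ell$.

Differences of elements of $U$ lie in $W$, so $M$ is constant on $U$. Put $\gamma=2\sqrt t$. Since $\ell\le15\ln p$,

$$\frac{4\gamma}p\le\frac{10^4\sqrt{\ln p}}p<0.3\,\eta .$$

By Lemma B.3, $M$ is lossy. ∎

**Theorem IV.2** *Consider model (1) with any fixed $p\ge2$, and let $(n,N)$ grow proportionally with a ratio $\delta$ satisfying (9). There is a generic random integer matrix $A$, of description length $N^{O(1)}$, that is injective on $\mathcal F^N$ with probability one and that, under Assumption III.1, is hard.*

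**Proof:** Take $M$ from Proposition IV.4 and $L$ from (3). Since $\ell\le r/2$, Proposition IV.2 b) applies to each of the at most $2^N$ spaces $\ker M_S$ with $|S|=n$. Thus all the matrices $L_S$ have rank $n$, except with probability at most $2^{-N}$.

Let $R$ have $n$ rows and i.i.d. entries uniform on $\{1,\dots,8^N\}$. Call $RL$ *good* if all its $n\times n$ submatrices are nonsingular and it is injective on $\mathcal F^N$. By Lemma B.1 and Proposition IV.2 a), $RL$ fails to be good with probability at most

$$2^{-N}+2^Nn8^{-N}+4^{-N}+(2p)^N8^{-Nn}\le2^{1-N}.$$

Fix a value of $R$ for which this bound holds conditionally. By Proposition IV.2 c), $RL$ is hard. Now condition $H$ on $RL$ being good. This changes every probability by at most $2^{1-N}$, so hardness is preserved.

Finally, set $A=RL\Sigma$, where $\Sigma$ is diagonal with independent uniform signs. Then $A$ is generic. Let $J$ be the set of negative signs, and obtain $f'$ from $f$ by replacing $f_i$ with $p-1-f_i$ for $i\in J$. The vector $f'$ is uniform and independent of $(L,\Sigma)$, and

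$$Af=RLf'-(p-1)RL\mathbf 1_J,$$

where $\mathbf 1_J$ is the indicator vector of $J$. Hence $A$ is injective on $\mathcal F^N$. An efficient decoder for $A$ gives one for $RL$ with the same number of errors, so $A$ is hard. ∎

## V. DISCUSSION

Three remarks describe the scope of these results.

1) Parts (i) and (ii) of Theorem IV.1 give an unconditional reading of the uncertainty principle suggested in [1]. If a random set of columns of density $(p-1)/p$ is independent with high probability, then a typical signal is the only solution. No smaller density suffices. Part (iii) shows that, under LWE, assuming uniqueness outright, as the solvability assumption of [1] does, brings no improvement for efficient decoders.

2) The lower bounds concern guarantees that must hold over a whole class of matrices. They are compatible with the Gaussian results of [7] and [8]. They show that a theorem improving on $(p-1)/p$ must use more than i.i.d. symmetric columns, nonsingularity with high probability and uniqueness of the solution. This is so even if the decoder is tailored to the law of the columns, and even if only a vanishing symbol error rate is required.

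3) Let $\delta_p$ be the infimum of the ratios at which every generic integer matrix of polynomial description length admits an efficient decoder that returns $f$ with probability tending to one. Under Assumption III.1, Theorems IV.1 (i) and IV.2 give

$$\frac1p\le1-\delta_p\le\frac{C_0\sqrt{\ln p}}p\qquad\text{and}\qquad\delta_p\ge\beta .$$

With our value of $C_0$, the upper bound on $1-\delta_p$ is informative only for very large $p$. We have not determined whether $\delta_p=(p-1)/p$.

## VI. CONCLUSION

For uniform signals over $p$ equally spaced letters, and assuming LWE, the threshold $(p-1)/p$ of the transform-based method is the best that efficient decoding can guarantee over nearly generic matrices. The case $p=2$ shows that the classical threshold $1/2$ is optimal in the same sense. Over strictly generic matrices, no efficient decoder can guarantee to save more than $O(\sqrt{\log p})$ times as many measurements as linear programming.

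The exact value of $\delta_p$ remains open. So does the threshold for alphabets that are not equally spaced: the proof of Proposition IV.1 applies to them, but the count (5) does not.

## APPENDIX A
## PROOF OF INEQUALITY (6)

Let $\Gamma(\xi)=\sum_{i\ge1}i^{i-2}\xi^i/i!$ be the exponential generating function of labelled trees. It satisfies $\Gamma(1/e)=1/2$ [24]. A forest with $m$ edges on $\nu$ labelled vertices consists of $j=\nu-m$ trees. Since $\Gamma$ has nonnegative coefficients, the number of such forests is

$$\frac{\nu!}{j!}\,[\xi^\nu]\,\Gamma(\xi)^j\le\frac{\nu!}{j!}\,e^\nu2^{-j}.$$

Each forest arises from $m!\,2^m$ of the $\nu^{2m}$ equally likely sequences $(u_1,v_1,\dots,u_m,v_m)$. For $m=\lceil\lambda\nu\rceil$, Stirling's formula gives

$$\varphi(m)\le\frac{m!\,\nu!\,e^\nu\,2^{m-j}}{j!\,\nu^{2m}}=e^{\nu\psi(\lambda)+o(\nu)},$$

where

$$\psi(\lambda)=\lambda\ln(2\lambda)-(1-\lambda)\ln\big(2(1-\lambda)\big)+1-2\lambda .$$

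Now $\psi(1/2)=0$, and $\psi'(\lambda)=\ln\big(4\lambda(1-\lambda)\big)<0$ on $(1/2,1)$. Thus $\psi$ is negative on this interval.

## APPENDIX B
## THREE AUXILIARY LEMMAS

The first two lemmas are standard, and their proofs are included for completeness.

**Lemma B.1** *Let $X$ be a matrix with $m$ rows and i.i.d. entries uniform on a set of $Q$ real numbers. Let $V$ be a fixed subspace of dimension $j$, with $1\le j\le m$. Then*

$$\mathbb P(X\text{ is not injective on }V)\le\binom m{j-1}Q^{-(m-j+1)}.$$

**Proof:** Reveal the rows in order. Call a row *idle* if the subspace of $V$ annihilated by the previous rows is nonzero and the new row vanishes on it. Given the past, a row is idle with probability at most $1/Q$, since it must be orthogonal to a prescribed nonzero vector. If $X$ is not injective on $V$, at most $j-1$ rows lower the dimension, so at least $m-j+1$ rows are idle. A union bound over their positions concludes. ∎

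**Lemma B.2** *Let $\beta=10^{-5}$. For every large $k$, there is a 0/1 matrix $G$ with $k$ columns such that:*

*a) every nonzero $s\in\mathbb Z_2^k$ with $Gs\equiv0 \pmod 2$ has weight greater than $\beta k$;*

*b) for every $p\ge2$, $|G\{0,\dots,p-1\}^k|\le p^{k/10}$.*

**Proof:** Put $\mu=\lceil16\beta k\rceil$. Let $G$ consist of 20 groups of $\mu$ rows. In each group, each column has a single 1, placed uniformly and independently.

Fix $j$ columns, with $1\le j\le\beta k$, and place their ones in a given group successively. If their sum vanishes modulo 2, at least $j/2$ of them fall in a row that is already occupied. This has probability at most $2^j(j/\mu)^{j/2}=(4j/\mu)^{j/2}$. Since $4j/\mu\le1/4$, property a) fails with probability at most

$$\sum_{1\le j\le\beta k}\Big[\frac{ek}j\Big(\frac{4j}\mu\Big)^{10}\Big]^j\le\sum_{j\ge1}\Big(\frac e{4^{10}\beta}\Big)^j<1 .$$

For b), the part of $Gx$ in one group consists of $\mu$ nonnegative integers with sum at most $(p-1)k$. The number of its possible values is at most

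$$\binom{(p-1)k+\mu}\mu\le(epk/\mu)^\mu\le(p/\beta)^\mu\le p^{18\mu}.$$

The 20 groups give at most $p^{360\mu}\le p^{k/10}$ values. ∎

**Lemma B.3** *Let $\gamma,\alpha>0$ be constants, and let $M$ be a fixed integer matrix of description length $N^{O(1)}$. Suppose that $M$ is constant on a set $U\subset\mathbb Z^N$ such that*

$$|U|\ge e^{(4\gamma/p+2\alpha)N}\qquad\text{and}\qquad\|u\|_2^2\le\gamma^2N\ \text{ for all }u\in U.$$

*Then $M$ is $a$-lossy for some constant $a>0$.*

**Proof:** Let $T$ be the set of vectors having at least $e^{\alpha N}$ preimages in $\mathcal F^N$ under $M$. Then $|T|\le p^Ne^{-\alpha N}$, and it remains to bound $\mathbb P(Mf\notin T)$.

For $w\in\mathbb Z^N$, let $\Delta(w)$ be the $\ell_1$ distance from $w$ to $\mathcal F^N$. Put $\Omega=\{w\in\mathbb Z^N:\Delta(w)\le2\gamma^2N/p\}$. Then

$$|\Omega|\le e^{2\gamma N/p}\sum_{w\in\mathbb Z^N}e^{-\Delta(w)/\gamma}=e^{2\gamma N/p}\Big(p+\frac2{e^{1/\gamma}-1}\Big)^N\le p^Ne^{4\gamma N/p}.$$

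For fixed $u\in U$, $\Delta(f+u)$ is a sum of $N$ independent terms. The $i$th term lies in $[0,|u_i|]$, and its mean is at most $|u_i|(|u_i|+1)/(2p)\le u_i^2/p$. Hoeffding's inequality gives

$$\mathbb P(f+u\notin\Omega)\le e^{-2\gamma^2N/p^2}.$$

Now let $u$ be uniform on $U$ and independent of $f$. For a given $w$, all pairs $(x,u)\in\mathcal F^N\times U$ with $x+u=w$ share the same value of $Mx$, because $M$ is constant on $U$. If this value is outside $T$, there are fewer than $e^{\alpha N}$ such pairs. Hence

$$\mathbb P(Mf\notin T)\le e^{-2\gamma^2N/p^2}+\frac{e^{\alpha N}|\Omega|}{p^N|U|}\le e^{-2\gamma^2N/p^2}+e^{-\alpha N}.$$

Any $a$ with $0<a<\min\{1,\alpha,2\gamma^2/p^2\}$ is suitable. ∎
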